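# A Cube-Root Law for the Channel Sample Complexity of Interleaved Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) that is split across a wireless link is trained on an artificial channel, which usually has to be built from measurements. We ask how many measured realizations are needed before the artificial channel predicts the deployed risk of every NN, whatever its size. For $d$ transmitted features the number is $e^{\Theta(d)}$. We prove that a random interleaver reduces it to $\exp(d^{1/3+o(1)})$ for arbitrarily distributed affine channel layers of bounded gain, and to $\exp(\Theta(d^{1/3}))$ for parallel fading. The exponent is specific to affine layers: for nonlinear Lipschitz layers it is $1/2$. A random rotation reduces the number to $\Theta(d)$, which no orthogonal scrambler can improve. These results give a PAC-Bayesian bound whose channel term depends on neither the NN nor the learning algorithm.

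## I. Introduction

In edge inference, a device evaluates the first layers of an NN and sends the features to a server. He, Yu and Zhu [1] represent the link as an extra layer with random weights $(M,B)$, drawn from $P_{art}$ in training and from $P_{ch}$ in deployment. They bound the resulting degradation through $D(P_{art}\|P_{ch})$ and the information that the learned weights hold about the training channel. A designer, however, typically has only a list of measured realizations. If $P_{art}$ replays the list and the fading is continuous, this divergence is infinite. How long must the list be before no NN can overfit it, and how much does an interleaver around the channel layer shorten it?

Existing guarantees for learning from channel samples restrict the decoder [2] or assume a discrete memoryless channel [3], [4]. The closest is [3], which compares the true and empirical channels in total variation. For Gaussian-smoothed empirical measures of sub-Gaussian laws, [5] gives total variation error $C^d/\sqrt m$ from $m$ samples. Invariance improves estimation rates on a fixed manifold [6]. Noisy random permutations of a fixed vector are studied in [7], [8], and a cube-root rate appears in [8] for compound decisions under a weak $\ell_2$ constraint. These symmetry results concern invariant observations. An interleaver instead *conjugates* the channel matrix, and for a generic transmitted vector the received vector has no permutation symmetry.

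Randomizing a channel in order to simplify it is an old idea. Examples are permutation coding for arbitrarily varying channels [9], the symmetrization of quantum noise [10], and orthogonal precoding for semantic communication [11]. Our proofs also borrow Shtarkov's envelope [12], the method of types, Gaussian smoothing of lattices [13], and decoupling by a random bipartition [14].

We determine the sample complexity exponents under interleaving and the exact order under rotation. The main step approximates the output of any interleaved affine layer by a vector with a weaker, sequential symmetry. To our knowledge, neither this approximation nor these complexities were known.

## II. Problem Formulation

### A. System Model and Scrambled Channel Layer

The transmitter emits a vector in $\mathbb B=\{x\in\mathbb R^d:\|x\|^2\le d\}$. Otherwise the transmitter and receiver are arbitrary measurable maps. A channel realization is a map $w:\mathbb R^d\to\mathbb R^d$ from one of three nested classes:

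- **Diagonal:** $w(x)=\mathrm{diag}(h)x$ with $h\in[-1,1]^d$.
- **Affine:** $w(x)=Mx+B$ with $\|M\|_{op}\le1$ and $\|B\|^2\le d$.
- **Lipschitz:** $w$ is 1-Lipschitz and $\|w(0)\|^2\le d$.

A *scrambler* is a random orthogonal matrix $U$, drawn independently for each transmission and hidden from the NN. The receiver's layers see
$$Y=U^\top w(Ux)+\sigma N, \tag{1}$$
where $N$ is standard Gaussian and $\sigma>0$ is known. The *interleaver* is a uniform permutation matrix, and the *rotation* is Haar distributed. Let $K_w^x$ be the density of $Y$, and let $K_P^x=\mathbb E_{w\sim P}K_w^x$.

### B. Probabilistic Framework and Channel Sample Complexity

The designer observes i.i.d. realizations $w_1,\dots,w_m\sim P_{ch}$, where $P_{ch}$ is any distribution on the given class. A training set $S$ of $n$ i.i.d. examples is drawn independently.

Fix a loss in $[0,1]$. Let $L_P(\tilde W)$ and $\hat L_P(\tilde W,S)$ be the population and empirical risks of the learnable weights $\tilde W$, averaged over $w\sim P$, $U$ and $N$. Following [1], the wireless generalization error of a posterior $P_{\tilde W}$ is
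$$\Delta=\mathbb E_{P_{\tilde W}}\big[L_{P_{ch}}(\tilde W)-\hat L_{P_{art}}(\tilde W,S)\big].$$

The supremum of $|L_P-L_{P'}|$ over all tasks and networks equals
$$\rho(P,P')=\sup_{x\in\mathbb B}\mathrm{TV}(K_P^x,K_{P'}^x).$$
Conditioning on the example gives one inequality. A constant transmitter followed by a binary test gives the other.

The *channel sample complexity* $m^*(\epsilon)$ is the least $m$ for which some rule $(w_1,\dots,w_m)\mapsto P_{art}$ achieves $\mathbb E\rho(P_{art},P_{ch})\le\epsilon$ for every $P_{ch}$. Every rule is allowed, including fitted generative models. *Replay* is the rule $\hat P_m=\frac1m\sum_j\delta_{w_j}$.

## III. Main Results

Throughout, $c,C>0$ depend only on $\sigma$, and $d$ is sufficiently large in terms of $\sigma$. We assume $e^{-d^{1/3}}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a universal constant. The proofs are in Appendices A–D.

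**Theorem 1.** *With the interleaver,*
$$\begin{aligned}
&\text{(a) affine:}&& c\,d^{1/3}\le\log m^*(\epsilon)\le C\,d^{1/3}\log^{7/2}d,\\
&\text{(b) diagonal:}&& c\,d^{1/3}\le\log m^*(\epsilon)\le C\,d^{1/3},\\
&\text{(c) Lipschitz:}&& c\,d^{1/2}\le\log m^*(\epsilon)\le C\,d^{1/2}\log^3d.
\end{aligned}$$
*Replay achieves error $\epsilon$ whenever $\log m$ is at least the stated upper bound.*

*Proof sketch.* A transmitter that spends its energy on $k$ coordinates resolves about $\sqrt{d/k}$ gain levels. At $k\approx d^{1/3}$, the receiver can distinguish $e^{ck}$ sets of levels, which gives the lower bound in (a) and (b). For the upper bound in (a), we group the inputs into cells, quantizing $1/x_i$ for those of intermediate size. We then approximate the output by a rescaled vector that is exchangeable on each cell *given the earlier cells*. Decoupling shows that the approximation error and the number of occupied output levels are both $d^{1/3+o(1)}$. Counting types then gives a small envelope for all output densities.

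**Remark 1.** Part (c) shows that interleaving and the gain constraint alone do not yield the cube root. Its lower bound uses only coordinatewise nonlinearities. The affine form of the layer in [1] therefore has a large statistical effect.

**Remark 2.** Suppose $P_{ch}$ is invariant under relabeling the coordinates, as with conditionally i.i.d. fading. Then interleaving does not change $K^x_{P_{ch}}$, so it is needed only in training and costs no accuracy. Our lower bounds use such distributions, so the same exponents hold for this subclass.

The next theorem places the interleaver between two extremes. Its first assertion is a baseline obtained by standard arguments, as in [5].

**Theorem 2.** *In each of the three classes:*

1. *With $U=I$, we have $cd\le\log m^*(\epsilon)\le Cd$.*
2. *With the rotation, replay achieves error $\epsilon$ for all $m\ge Cd/\epsilon^2$.*
3. *Every scrambler has $m^*(\epsilon)\ge cd/\epsilon^2$.*

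**Remark 3.** A rotation generally changes the deployed link and may raise the best attainable risk. Theorem 2 concerns how well the risk can be predicted.

**Corollary 1.** *Let $P_{art}=\hat P_m$, with $m$ as large as Theorem 1 or Theorem 2(2) requires for error $\epsilon$. Let $n\ge8$, and let the prior $Q_{\tilde W}$ be independent of $S$. With probability at least $1-2\alpha$, every posterior satisfies*
$$\Delta\le\epsilon+\sqrt{\frac{\log(1/\alpha)}{2m}}+\sqrt{\frac{D(P_{\tilde W}\|Q_{\tilde W})+\log(2\sqrt n/\alpha)}{2n}}. \tag{2}$$

## IV. Scrambled Replay Training Algorithm

In each forward pass, draw a measured realization uniformly, draw fresh $U$ and $N$, and apply (1). Minimize the expected empirical risk plus the last term of (2). The first two terms do not involve the posterior. Thus no mutual information between weights and channel has to be estimated, and the measurements may be reused for any number of epochs and architecture choices.

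## V. An Example of Channel Overfitting

The lower bounds reflect an actual failure to learn.

**Proposition 1.** *Consider the interleaver and the diagonal class, and let $m\le e^{cd^{1/3}}$. There is a binary task with a fixed transmitter that has the following property. For every algorithm that learns the receiver, some $P_{ch}$ forces expected error at least $\frac12-e^{-cd^{1/3}}$, although the best receiver has error at most $e^{-cd^{1/3}}$.*

In the construction, given in Appendix D, each of $e^{\Theta(d^{1/3})}$ fading profiles has a hidden sign. The receiver can recognize the profile from one transmission, but it knows the sign only if that profile was measured.

## VI. Conclusion

For affine channel layers at fixed accuracy, the number of measurements needed to certify all networks is $e^{\Theta(d)}$ without scrambling, $\exp(d^{1/3+o(1)})$ with an interleaver, and $\Theta(d)$ with a rotation. The results assume real features, bounded gains and exact measurements. Whether the logarithms in Theorem 1(a) and (c) can be removed remains open.

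## Appendix A. Auxiliary Lemmas

Write $\kappa=d^{1/3}$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. A $(\Lambda,\eta)$-*envelope* assigns to each $x\in\mathbb B$ a function $R^x\ge0$ such that $\int R^x\le\Lambda$ and $\int(K_w^x-R^x)_+\le\eta$ for all $w$ in the class.

**Lemma 1.** *Given such an envelope,*
$$\mathbb E\rho(\hat P_m,P_{ch})\le\eta+\tfrac12\sqrt{\Lambda/m}+C\sqrt{d\log(dm)/m}.$$
*For the rotation, the last term can be replaced by $C\sqrt{\log(dm)/m}$.*

*Proof.* Let $F(x)=\mathrm{TV}(K^x_{\hat P_m},K^x_{P_{ch}})$. Split $K_w^x$ into $(K_w^x-R^x)_+$ and $\min(K_w^x,R^x)$. The first part contributes at most $\eta$ to $\mathbb EF(x)$. The sample mean of the second has pointwise variance at most $R^xK^x_{P_{ch}}/m$. By Cauchy–Schwarz, it contributes at most $\frac12\sqrt{\Lambda/m}$.

Changing one sample changes $F(x)$ by at most $1/m$, so $F(x)-\mathbb EF(x)$ is sub-Gaussian with variance proxy $1/(4m)$. Also $\mathrm{TV}(K_w^x,K_w^{x'})\le\|x-x'\|/(2\sigma)$, so $F$ is $1/\sigma$-Lipschitz. Take the maximum over an $m^{-1/2}$-net of $\mathbb B$ of size at most $(1+2\sqrt{dm})^d$. For the rotation, $F(x)$ depends only on $\|x\|$, and a one-dimensional net suffices. ∎

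**Lemma 2.** *Suppose there are $x\in\mathbb B$, channel distributions $\nu_1,\dots,\nu_k$ with $k\ge2$, and disjoint sets $A_j$ with $K^x_{\nu_j}(A_j)\ge3/4$. Then $m^*(\epsilon)\ge ck/\epsilon^2$.*

*Proof.* For a probability vector $p$, put $K_p=\sum_jp_jK^x_{\nu_j}$. Testing against $\sum_j\mathrm{sign}(p_j-q_j)1_{A_j}$ gives $\mathrm{TV}(K_p,K_q)\ge\frac12\mathrm{TV}(p,q)$.

Samples from $p$ can be converted into samples from $P_{ch}=\sum_jp_j\nu_j$. Choose $\hat p$ so that $K_{\hat p}$ is closest to $K^x_{P_{art}}$. Then $\mathrm{TV}(\hat p,p)\le4\rho(P_{art},P_{ch})$. Learning an arbitrary distribution on $k$ points to expected total variation error $4\epsilon\le4\epsilon_0$ requires $\Omega(k/\epsilon^2)$ samples; see [15]. ∎

**Lemma 3.** *Let $\tau>0$, $\lambda\ge1$ and $\delta=\tau/\sqrt\lambda$. Let $\gamma_a$ be the distribution on $\delta\mathbb Z$ with $\gamma_a(z)\propto\varphi_\tau(z-a)$. Then $\gamma_a(z)\le2\delta\varphi_\tau(z-a)$, and for all $a,y$,*
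$$\left|\log\frac{(\gamma_a*\varphi_\tau)(y)}{\varphi_{\sqrt2\tau}(y-a)}\right|\le e^{-\lambda}.$$

*Proof.* For $s\in\{\tau,\tau/\sqrt2\}$ and any $b$, Poisson summation gives
$$\Big|\delta\sum_{z\in\delta\mathbb Z}\varphi_s(z-b)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2s^2j^2/\delta^2}\le3e^{-\pi^2\lambda}.$$
Apply this to the normalizing constant of $\gamma_a$ and to the sum over $z$ of
$$\varphi_\tau(z-a)\varphi_\tau(y-z)=\varphi_{\sqrt2\tau}(y-a)\,\varphi_{\tau/\sqrt2}\big(z-\tfrac{a+y}2\big).\qquad∎$$

The *$\tau$-rounding* of $v\in\mathbb R^d$ has independent coordinates $\zeta_i\sim\gamma_{v_i}$, with $\lambda=\log d$. The densities of $\zeta+\tau N$ and $v+\sqrt2\tau N$ are within a factor $e$ of each other. Since $N_i$ has the sign of $\zeta_i-v_i$ with probability $1/2$,
$$\Pr(|\zeta_i-v_i|>t)\le11e^{-t^2/(4\tau^2)}. \tag{3}$$

Fix an ordered partition of $[d]$ into cells $J_1,J_2,\dots$. Call a random vector $V$ *sequentially exchangeable* if, for every $t$, the law of $(V_{J_1},\dots,V_{J_t})$ is invariant under permutations of $J_t$. Let $\mathrm{occ}(V)$ count the distinct pairs $(t,\lfloor V_i\rfloor)$ with $i\in J_t$. Products of vectors below are coordinatewise.

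**Lemma 4.** *Fix the partition, $\theta\in[1,2]^d$, $s\in\{\sigma,\sigma/\sqrt2\}$ and $\ell\in[1,d]$. There is $R\ge0$ with $\log\int R\le C\ell\log^2d$ and the following property. Let $u,V$ be jointly distributed in $[-d,d]^d$, with $V$ sequentially exchangeable. Suppose that*
$$\sum_i\min\{1,(u_i-\theta_iV_i)^2\}+\mathrm{occ}(V)\le\ell \tag{4}$$
*with probability at least $1-p$. Then the density $K$ of $u+sN$ satisfies $\int(K-R)_+\le C(p+e^{-\ell})$.*

*Proof.* Put $\tau=s/4$ and $v=u-\theta V$, and let $\zeta$ be the $\tau$-rounding of $V$. Write $u+sN$, in law, as $v+\theta(V+\sqrt2\tau N)$ plus independent Gaussian noise. Then
$$K\le e\,\mathbb E\,g(\cdot-\theta\zeta-v), \tag{5}$$
where $g$ is the centered product Gaussian density with variances $s^2-\tau^2\theta_i^2\ge s^2/2$.

The vector $\zeta$ is also sequentially exchangeable. Let $H$ be the group of permutations preserving every cell. Given the earlier cells, all rearrangements of $\zeta_{J_t}$ are equally likely. The chain rule therefore gives
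$$\Pr(\zeta=z)\le1/|Hz|. \tag{6}$$

Let $\mathcal G$ be the event that (4) holds, that at most $\ell$ indices have $|\zeta_i-V_i|>2\tau\sqrt{\log d}$, and that $\|\zeta-V\|_\infty\le d$. By (3) and conditional independence, the number $Z$ of such indices satisfies $\mathbb Ee^Z\le e^{11(e-1)}$. Together with a union bound in (3), this gives $\Pr(\mathcal G^c)\le p+Ce^{-\ell}$. Two facts hold on $\mathcal G$.

- The vector $\zeta$ lies in the set $\mathcal Z$ of lattice points of $[-2d,2d]^d$ with at most $C\ell\log d$ distinct pairs $(t,z_i)$, $i\in J_t$. An $H$-orbit is determined by these pairs and their multiplicities. So $\mathcal Z$ consists of at most $e^{C\ell\log^2d}$ orbits.
- The integer vector $b$ nearest to $v$ satisfies $\|v-b\|^2\le\ell$. It lies in the set $\mathcal B$ of integer points of $[-4d,4d]^d$ with at most $4\ell$ nonzero entries, and $|\mathcal B|\le e^{C\ell\log d}$.

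If $\|a\|^2\le\ell$, then under $g(\cdot-a)$ the log-likelihood ratio against $g$ is $\mathcal N(\chi/2,\chi)$ with $\chi\le2\ell/s^2$. Hence $\int(g(\cdot-a)-e^{C_1\ell}g)_+\le e^{-\ell}$ for a suitable constant $C_1$. Apply this in (5) with $a=v-b$, and use (6). The claim follows with
$$R=e^{1+C_1\ell}\sum_{z\in\mathcal Z}\sum_{b\in\mathcal B}\frac{g(\cdot-\theta z-b)}{|Hz|}.\qquad∎$$

**Lemma 5.** *Let $\|M\|_{op}\le1$, and let $\pi$ be a uniform permutation. For fixed $B,z^1,\dots,z^d\in\mathbb R^d$ and scalars $\beta_i$, put*
$$X_i=\sum_{j\ne i}M_{\pi(i)\pi(j)}z^i_j+\beta_iB_{\pi(i)},\qquad \mu=\frac1d\sum_i\big(\|z^i\|^2+\beta_i^2\|B\|^2\big).$$
*Then $F=\sum_i\min\{1,X_i^2\}$ satisfies $\mathbb Ee^{F/32}\le2e^{22\mu}$.*

*Proof.* Choose $I\subseteq[d]$ by independent fair coins, and put
$$X_i(A)=\sum_{j\in A\setminus\{i\}}M_{\pi(i)\pi(j)}z^i_j+\tfrac12\beta_iB_{\pi(i)}.$$
Given $\pi$ and $i\in I$, the variables $X_i(I)$ and $X_i(I^c)$ have the same law and sum to $X_i$. So $|X_i(I^c)|\ge|X_i|/2$ with conditional probability at least $1/2$. With $F_I=\sum_{i\in I}\min\{1,X_i(I^c)^2\}$, we get $F\le16\,\mathbb E_IF_I$. By Jensen's inequality, $\mathbb Ee^{F/32}\le\mathbb Ee^{F_I/2}$.

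The event $|I|<d/4$ has probability at most $e^{-d/8}$, so it contributes at most $1$. Otherwise, condition on $I$ and on $\pi|_{I^c}$, and put $k=|I|\ge d/4$. For $i\in I$ we have $X_i(I^c)=y^i_{\pi(i)}$, where
$$y^i=M\sum_{j\in I^c}z^i_je_{\pi(j)}+\tfrac12\beta_iB$$
is now fixed, and $\sum_i\|y^i\|^2\le2d\mu$.

For $A\subseteq I$, each value of $\pi|_A$ has probability at most $(k-|A|)!/k!\le(e/k)^{|A|}$. Use $e^{\min(1,y^2)/2}\le1+y^2$ and expand the product over $i$. The conditional expectation of $e^{F_I/2}$ is then at most
$$\sum_{A\subseteq I}\prod_{i\in A}\frac{e\|y^i\|^2}{k}\le e^{8e\mu}\le e^{22\mu}.\qquad∎$$

## Appendix B. Proof of Theorem 1

For the upper bounds, we construct envelopes with $\eta\le Ce^{-2\kappa}$ and with $\log\Lambda$ of the stated order. Lemma 1 then gives error at most $e^{-\kappa}$ for all $m\ge\Lambda e^{3\kappa}$. Write $Ue_i=e_{\pi(i)}$.

### 1) Upper bound for affine layers

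*Step 1: reduction to lattice inputs.* With $N'$ an independent standard Gaussian vector, $Y$ has the law of
$$U^\top\big(MU(x+\sigma N)+B+\sigma(I-MM^\top)^{1/2}N'\big).$$
Put $\tau=\sigma/\sqrt2$, and let $\xi$ be the $\tau$-rounding of $x$. Replace $x+\sigma N$ by $\xi+\tau N$ and compare covariances given $(U,\xi)$. This shows that $K_w^x$ is at most $e$ times the density of
$$U^\top(MU\xi+B+G)+\tau N,\qquad G\sim\mathcal N\big(0,\tau^2(I-MM^\top)\big),$$
where $U,\xi,G,N$ are independent. By (3) and a Chernoff bound, $\|\xi\|^2$ and $\|B+G\|^2$ are at most $C_0d$ except with probability $2e^{-d}$.

It therefore suffices to treat noise level $\tau$, biases with $\|B\|^2\le C_0d$, and inputs in $\delta\mathbb Z^d$ with squared norm at most $C_0d$, where $\delta=\tau/\sqrt{\log d}$. Indeed, the law of $\xi$ does not depend on $w$, so $e\,\mathbb E[R^\xi1_{\{\|\xi\|^2\le C_0d\}}]$ is then an envelope for the original problem. Rename the lattice input $x$, and put $u=U^\top(MUx+B)$.

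*Step 2: cells.* Call an index $i$ *large* if $|x_i|>\kappa$, *medium* if $\sqrt\kappa<|x_i|\le\kappa$, and *small* otherwise. For medium $i$, set
$$q_i=\mathrm{sign}(x_i)\frac{\kappa}{\lceil\kappa/|x_i|\rceil},\qquad\theta_i=\frac{x_i}{q_i}.$$
For all other $i$, set $q_i=x_i$ and $\theta_i=1$. Then $\theta_i\in[1,2]$, $\theta_i-1\le|x_i|/\kappa$, and $|x_i-q_i|\le x_i^2/\kappa$.

List the large indices first, as singleton cells. Next list the medium indices, grouped by $q_i$, in nonincreasing order of $|q_i|$. List the small indices last, grouped by $q_i$.

Let $x^t$ equal $x$ on the cells before $J_t$, and equal $q$ on $J_t$ and all later cells. Note that $\|x^t\|\le\|x\|$. Define
$$V_i=\big(U^\top(MUx^t+B)\big)_i,\qquad i\in J_t.$$

Let $\Pi$ be a permutation matrix that moves only $J_t$. Since $q$ is constant on $J_t$, we have $\Pi x^{t'}=x^{t'}$ for all $t'\le t$. Replacing $U$ by $U\Pi$ therefore fixes $V_{J_1},\dots,V_{J_{t-1}}$ and permutes $V_{J_t}$ by $\Pi^\top$. Since $U\Pi$ has the law of $U$, the vector $V$ is sequentially exchangeable. Both $u$ and $V$ lie in $[-d,d]^d$.

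*Step 3: approximation error.* Let $i\in J_t$. If $x_j\ne x^t_j$, then $j$ is medium and lies in $J_t$ or a later cell. The ordering gives $|x_j|\le2|x_i|$, so $|x_j-x_j^t|\le2|x_i||x_j|/\kappa$. Hence $z^i=x-\theta_ix^t$ satisfies
$$\|z^i\|\le\|x-x^t\|+(\theta_i-1)\|x^t\|\le3|x_i|\,\|x\|/\kappa.$$

Moreover $z^i_i=x_i-\theta_iq_i=0$, so the diagonal of $M$ cancels in $u_i-\theta_iV_i$. This difference is thus the variable $X_i$ of Lemma 5, with $\beta_i=1-\theta_i$ and $\mu\le C\|x\|^2/\kappa^2\le C\kappa$. By Markov's inequality, the sum in (4) is at most $C\kappa$ except with probability $e^{-2\kappa}$.

*Step 4: occupied levels.* Put $T_i=\kappa/(1+|q_i|)$. Apply Lemma 5 with $z^i=x^t/T_i$ and $\beta_i=1/T_i$ for $i\in J_t$. Then
$$X_i=\frac{V_i-M_{\pi(i)\pi(i)}q_i}{T_i},\qquad\mu\le \frac C{\kappa^2}\sum_i(1+|x_i|)^2\le C\kappa.$$
Except with probability $e^{-2\kappa}$, at most $C\kappa$ indices have $|V_i|>|q_i|+T_i$.

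The remaining indices of a cell with common value $a=|q_i|$ occupy at most $2(a+\kappa/(1+a)+1)$ unit intervals. We sum over the cells.

- Small cells have $a=j\delta\le\sqrt\kappa$, with at most two cells for each integer $j\ge0$. They contribute at most $C\kappa\delta^{-1}\log d$.
- Medium cells have $a=\kappa/j$, with at most two cells for each $1\le j\le\lceil\sqrt\kappa\rceil$. They contribute at most $C\sum_j(\kappa/j+j)\le C\kappa\log d$.
- There are at most $C_0\kappa$ large cells, and each contributes one interval.

Thus (4) holds with $\ell=C\kappa\log^{3/2}d$ and $p=2e^{-2\kappa}$. The partition and $\theta$ depend only on $x$. Lemma 4 therefore gives one envelope for all $(M,B)$, with $\log\Lambda\le C\kappa\log^{7/2}d$.

### 2) Upper bound for diagonal layers

Let $J_0=\{i:|x_i|\le1\}$ and $J_t=\{i:2^{t-1}<|x_i|\le2^t\}$ for $t\ge1$, ignoring empty cells. Put $a_t=2^t$ and $k_t=|J_t|\le4d/a_t^2$. For $i\in J_t$, let $V_i=a_th_{\pi(i)}$. Since $|x_i|\le a_t$, the output is obtained from $V+\sigma N$ by attenuating coordinates and adding independent noise. This operation does not depend on $h$.

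Apply Lemma 3 on $J_t$ with $\tau=\sigma/\sqrt2$, $\lambda_t=\log(e+k_t/a_t)$ and spacing $\delta_t=\tau/\sqrt{\lambda_t}$. Draw $\zeta_i\sim\gamma_{V_i}$ independently given $V$. Passing $\sup_h\Pr_h(\zeta=\cdot)$ through the addition of $\tau N$ and the operation above gives an envelope with $\eta=0$ and
$$\Lambda\le e^{\sum_tk_te^{-\lambda_t}}\sum_z\sup_h\Pr\nolimits_h(\zeta=z).$$

Call a lattice value $y$ for cell $t$ *outer* if $|y|>a_t+\delta_t+\tau\sqrt{2\lambda_t}$. There are $r_t\le Ca_t\lambda_t$ other values. By Lemma 3, the function $\bar\gamma_t(y)=\sup_{|a|\le a_t}\gamma_a(y)$ sums to at most $2e^{-\lambda_t}$ over the outer values.

Let $O$ be the set of outer coordinates of $z$. Then $\Pr_h(\zeta_O=z_O)\le\prod_t\prod_{i\in O\cap J_t}\bar\gamma_t(z_i)$. Given $\zeta_O$, the law of $\zeta$ is invariant under permutations within the sets $J_t\setminus O$. So the conditional probability of $z_{O^c}$ is at most the reciprocal of its orbit size. Summing over $O$, the outer values and the orbits gives
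$$\sum_z\sup_h\Pr\nolimits_h(\zeta=z)\le\prod_t(1+2e^{-\lambda_t})^{k_t}\binom{k_t+r_t}{k_t}.$$

We have $k_te^{-\lambda_t}\le\min(k_t,a_t)$. Also $\log\binom{k+r}{k}\le r\log(e(1+k/r))$, and the same holds with $k$ and $r$ exchanged. Therefore
$$\begin{aligned}\log\Lambda&\le C\sum_t\min(k_t,a_t)\big(1+|\log(k_t/a_t)|\big)^2\\
&\le C\sum_t\min\{k_t^{1/4}a_t^{3/4},\,k_t^{3/4}a_t^{1/4}\}\\
&\le C\kappa\sum_t\min\{(a_t/\kappa)^{1/4},(\kappa/a_t)^{5/4}\}\le C\kappa.\end{aligned}$$

### 3) Upper bound for Lipschitz layers

Round each $x_i$ toward zero to a point $q_i$ of the grid $\{\pm((1+d^{-1/4})^j-1):j\ge0\}$. Grouping by $q_i$ gives at most $Cd^{1/4}\log d$ cells, and
$$\|x-q\|^2\le d^{-1/2}\sum_i(1+|x_i|)^2\le4\sqrt d.$$

Put $u=U^\top w(Ux)$ and $V=U^\top w(Uq)$, so that $\|u-V\|^2\le4\sqrt d$. The law of $V$ is invariant under all permutations within cells. Since $\|V\|^2\le4d$, at most $4\sqrt d$ coordinates exceed $d^{1/4}$ in magnitude. Hence $\mathrm{occ}(V)\le C\sqrt d\log d$. Apply Lemma 4 with $\theta_i=1$, $p=0$ and $\ell=C\sqrt d\log d$.

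### 4) Lower bounds

For (a) and (b), take $r=\lfloor cd^{1/3}\rfloor$ and $p=1$. For (c), take $p=r=\lfloor cd^{1/4}\rfloor$. Put $k=pr$. For each $a\in[p]$, give $x$ exactly $100r$ coordinates equal to $t_a=6\sigma(2r+a)$, and set the rest to zero. For small $c$, we have $\|x\|^2\le100k(18\sigma r)^2\le d$.

The Gilbert–Varshamov bound gives $\Omega\subseteq\{0,1\}^{p\times r}$ with $|\Omega|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. For $\omega\in\Omega$ and $b\in[r]$, choose a 1-Lipschitz function $\psi_b:\mathbb R\to\mathbb R$ with
$$\psi_b(0)=0,\qquad\psi_b(t_a)=6\sigma(2b-\omega_{ab}).$$
Linear interpolation provides one, and for $p=1$ we take $\psi_b$ linear. Under $\nu_\omega$, each coordinate independently applies $\psi_b$ with $b$ uniform. For $p=1$ this is a diagonal channel. The interleaver does not change $\nu_\omega$, so the coordinates of $Y$ are independent.

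A coordinate with input $t_a$ *agrees with* $\omega'$ if the integer nearest to $Y_i/(6\sigma)$ lies in $\{2b-\omega'_{ab}:b\in[r]\}$. Let $f_{\omega'}$ be the fraction of the $100k$ nonzero input coordinates that agree. Since $\Pr(|N_i|\ge3)<0.01$, under $\nu_\omega$ we have $\mathbb Ef_\omega\ge0.99$ and $\mathbb Ef_{\omega'}\le0.76$ for $\omega'\in\Omega\setminus\{\omega\}$.

Let $A_\omega$ be the set on which $\omega$ is the only codeword whose fraction exceeds $7/8$. These sets are disjoint, and Hoeffding's inequality gives
$$K^x_{\nu_\omega}(A_\omega^c)\le2^ke^{-200k(0.115)^2}\le e^{-k}. \tag{7}$$
Lemma 2 yields $\log m^*\ge ck$. ∎

## Appendix C. Proof of Theorem 2

*Part 1.* Every noiseless output satisfies $\|u\|^2\le4d$. Since $\|y-u\|^2\ge\|y\|^2/2-\|u\|^2$, the $\mathcal N(0,2\sigma^2I)$ density multiplied by $2^{d/2}e^{2d/\sigma^2}$ is an envelope with $\eta=0$. Lemma 1 gives the upper bound.

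For the lower bound, take $x=(1,\dots,1)$ and $\lfloor e^{cd}\rfloor$ vectors $h\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Nearest-neighbor decoding fails with probability at most $e^{cd-d/(8\sigma^2)}\le1/4$ for small $c$. Apply Lemma 2.

*Part 2.* By symmetry, take $x=\|x\|e_1$. The law of $U^\top w(Ux)$ is invariant under orthogonal maps fixing $e_1$. So $K_w^x$ is a mixture of the densities
$$\varphi_\sigma(y_1-a)\,p_b(y_2,\dots,y_d),\qquad |a|\le2\sqrt d,\quad0\le b\le2\sqrt d,$$
where $p_b$ is the uniform law on the sphere of radius $b$ convolved with the noise. Both factors have parameter derivatives of $L^1$ norm at most $1/\sigma$. The inequality $\int\sup_tf_t\le1+\int\|\partial_tf_t\|_1\,dt$ for a smooth family of densities gives an envelope with $\eta=0$ and $\Lambda\le(1+4\sqrt d/\sigma)^2$. Apply the second form of Lemma 1, noting that $\log(dm)\le d$ at $m=Cd/\epsilon^2$.

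*Part 3.* Averaging over the sphere gives an $x$ with $\|x\|^2=d$ and $\mathbb E\|Ux\|_4^4\le3d$. For $a,b\in[0,1/4]$, let $\nu_{a,b}$ have gains $h_i=a+\sqrt b\,s_i$ with independent fair signs $s_i$. Then $Y=ax+\sqrt b\,v+\sigma N$, where $v=U^\top\mathrm{diag}(s)Ux$ satisfies
$$\|v\|^2=d,\qquad\mathbb E\langle v,x\rangle=0,\qquad\mathbb E\langle v,x\rangle^2\le3d.$$
The statistics $\langle Y,x\rangle/d$ and $\|Y\|^2/d-\sigma^2$ therefore have means $a$ and $a^2+b$, and variances at most $C/d$.

Let $(a,b)$ range over a grid of spacing $C_2/\sqrt d$. The open squares of that side length centered at $(a,a^2+b)$ are disjoint. For a large constant $C_2$, Chebyshev's inequality puts the statistics in the correct square with probability at least $3/4$. There are at least $cd$ grid points, so Lemma 2 applies. ∎

## Appendix D. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We have
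$$\Delta\le\rho(\hat P_m,P_{ch})+\mathbb E_{P_{\tilde W}}[L_{\hat P_m}-\hat L_{\hat P_m}].$$
By McDiarmid's inequality, the first term is at most $\epsilon+\sqrt{\log(1/\alpha)/(2m)}$ with probability at least $1-\alpha$.

Now condition on the measurements. For a $[0,1]$ loss and $n\ge8$, [16] shows that with probability at least $1-\alpha$, every posterior satisfies
$$\mathrm{kl}\big(\mathbb E\hat L\,\|\,\mathbb EL\big)\le\frac{D(P_{\tilde W}\|Q_{\tilde W})+\log(2\sqrt n/\alpha)}{n},$$
where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality gives (2). ∎

*Proof of Proposition 1.* Use the construction of Appendix B-4 with $p=1$, so that $k=\Theta(d^{1/3})$. On $A_\omega$, more than $7/8$ of the outputs at nonzero inputs are positive. Hence all the sets $\pm A_\omega$ are disjoint.

The label is a fair sign $b$, and the transmitter sends $bx$. For $s\in\{\pm1\}^\Omega$, let $P_{ch}$ draw $\omega$ uniformly, draw $M\sim\nu_\omega$, and apply $s_\omega M$. The receiver that outputs $\pm s_\omega$ on $\pm A_\omega$ has error at most $e^{-k}$, by (7).

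Now draw $s$ uniformly. With probability at least $1-m/|\Omega|$, the deployed index $\omega$ was not measured. In that case $s_\omega$ is a fair sign independent of the learner's data, and $Y$ depends on $(b,s_\omega)$ only through their product. The conditional error is then $1/2$. Some fixed $s$ therefore forces expected error at least $\frac12(1-me^{-k/8})$, which proves the claim for small $c$. ∎
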